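\documentclass[conference]{IEEEtran}

\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\UI}{\operatorname{UI}}
\newcommand{\indep}{\perp\!\!\!\!\perp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Gaussian Unique Information\\Through Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the formula of Gurushankar, Venkatesh and Grover for the Gaussian unique information that $X$ has about a message $M$ relative to $Y$. The original proof solves a log-determinant optimization problem over a set of matrices. We show instead that every admissible variable is a linear function of one fixed projection of $M$, plus independent noise, so the projection is optimal by the data processing inequality. The argument needs no Schur complements and no matrix or determinant inequalities, and it covers singular joint distributions. We also show by an example that the formula can fail if the extracted variable need not be jointly Gaussian with the data.
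\end{abstract}

\section{Introduction}

Suppose that the output $M$ of a learning algorithm must be modified before it is released. The released variable $T$ is computed from $M$ alone, possibly with randomization. It must be independent of a protected attribute $Y$, and should remain as informative as possible about the features $X$. When everything is Gaussian, a natural choice is to keep all the linear combinations of the coordinates of $M$ that are uncorrelated with $Y$. Can another choice do better?

Gurushankar, Venkatesh and Grover~\cite{gvg} use the largest achievable $I(T;X)$ as a measure of \emph{unique information}, one of the terms of the partial information decomposition of Williams and Beer~\cite{wb}. Their main theorem evaluates this measure when $T,M,X,Y$ are jointly Gaussian, and shows that the natural choice is then optimal. Their proof, the only earlier one we know, describes the admissible cross-covariance matrices of $M$ and $T$, and maximizes a log-determinant over them.

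This paper contributes the following:
\begin{enumerate}
    \item We prove the full theorem of~\cite{gvg}, and its companion with $M$ and $X$ interchanged, without solving a matrix optimization problem. Regressing an admissible $T$ on $M$ exhibits $T$ as a noisy function of the natural choice, and data processing finishes the comparison.
    \item We examine which Gaussian assumptions matter. The same proof identifies the optimizer for an arbitrary $X$. The assumption on $T$ cannot be removed, which answers in the negative the question of Gaussian optimality raised in~\cite{gvg}.
\end{enumerate}

The ingredients of the proof are known. The formula, the optimizer and the kernel condition on $T$ are from~\cite{gvg}. Writing a Gaussian representation as a linear map plus independent noise is standard, and is used in the Gaussian information bottleneck of Chechik et al.~\cite{chechik}. The kernel condition also appears in linear concept erasure; see Shao et al.~\cite{sal} and Belrose et al.~\cite[Thm.~4.1]{leace}. Comparing two channels by simulating one from the other goes back to Blackwell~\cite{blackwell}. For Gaussian channels this order has a matrix characterization~\cite{ht}, which has been applied to other information decompositions by Venkatesh and Schamberg~\cite{vs} and Kolchinsky~\cite{kolchinsky}. We do not use that characterization. Our observation is that, for the problem of~\cite{gvg}, the regression equation is already the required simulation.

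Section~II fixes notation and recalls the definitions. Section~III contains the proof. Section~IV discusses the Gaussian assumptions and is not needed for the proof. Section~V compares the argument with the original one.

\section{Notation and Definitions}

\subsection{Notation}

Random vectors are finite-dimensional columns. We take them to be centered, since translations change neither independence nor mutual information. We write $\Sigma_{AB}=\E[AB^\top]$ and $\Sigma_A=\Sigma_{AA}$. Independence is written $A\indep B$, and the Markov chain $A-B-C$ means $A\indep C\mid B$. Logarithms are natural, $-\log 0=+\infty$, and an empty matrix has determinant $1$.

We use three textbook facts (see, e.g.,~\cite{pw}). First, uncorrelated jointly Gaussian vectors are independent. Second, the data processing inequality says that $T-U-X$ implies $I(T;X)\le I(U;X)$. Third, if $U,X$ are jointly Gaussian and each has identity covariance, then
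\begin{equation}\label{eq:mi}
    I(U;X)=-\half\log\det(I-\Sigma_{UX}\Sigma_{XU}).
\end{equation}
This formula is also used in~\cite{gvg}. The Appendix recalls its derivation, including the singular case.

\subsection{Definitions of Unique Information}

Both definitions are due to~\cite{gvg}.

\begin{definition}[TMXY-Gaussian Unique Information]
Let $M,X,Y$ be jointly Gaussian. Call a random vector $T$, of any dimension, \emph{admissible} if $T,M,X,Y$ are jointly Gaussian and
\[
    T-M-(X,Y),\qquad T\indep Y.
\]
Set
\[
    \UI^{(\calN)}(M:X\backslash Y)=\max_{T\text{ admissible}} I(T;X).
\]
\end{definition}

\begin{definition}[MYXT-Gaussian Unique Information]
For jointly Gaussian $M,X,Y$, set
\[
    \widehat{\UI}^{(\calN)}(M:X\backslash Y)=\max_T I(T;M),
\]
where $T,M,X,Y$ are jointly Gaussian, $T-X-(M,Y)$ and $T\indep Y$.
\end{definition}

\begin{remark}
Dropping the requirement of joint Gaussianity, and taking suprema, gives the unrestricted measures $\UI$ and $\widehat{\UI}$. The closed forms in~\cite{gvg} are stated for the Gaussian measures only.
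\end{remark}

\section{Results}

\begin{theorem}[Gurushankar, Venkatesh and Grover~\cite{gvg}]\label{thm:main}
Let $M,X,Y$ be jointly Gaussian, each with identity covariance, and let the columns of $V$ be an orthonormal basis of $\Ker(\Sigma_{YM})$. Then
\begin{align*}
    \UI^{(\calN)}(&M:X\backslash Y)\\
    &=-\half\log\det(I-V^\top\Sigma_{MX}\Sigma_{XM}V),
\end{align*}
and the maximum is attained by $U=V^\top M$.
\end{theorem}

\begin{proof}
The vector $U$ is admissible, because it is a linear function of $M$ and $\Sigma_{YU}=\Sigma_{YM}V=0$.

Let $T$ be any admissible vector, and define $N$ by
\[
    T=\Sigma_{TM}M+N.
\]
Then $\Sigma_{NM}=0$, so $N\indep M$. Given $M$, the vector $N$ is a translate of $T$, so $N\indep(X,Y)\mid M$. Together these give $N\indep(M,X,Y)$.

Since also $T\indep Y$, we have $0=\Sigma_{YT}=\Sigma_{YM}\Sigma_{MT}$. The columns of $\Sigma_{MT}$ therefore lie in $\Ker(\Sigma_{YM})$, so $\Sigma_{MT}=VB$ for some matrix $B$, and
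\begin{equation}\label{eq:sim}
    T=B^\top U+N,\qquad N\indep(U,X).
\end{equation}
Hence $T-U-X$, and $I(T;X)\le I(U;X)$ by data processing.

Finally, $\Sigma_U=I$ and $\Sigma_{UX}=V^\top\Sigma_{MX}$, so~\eqref{eq:mi} gives the stated value of $I(U;X)$.
\end{proof}

\begin{remark}
No matrix is inverted, so $\Sigma_T$ and the joint covariance may be singular, and the value may be infinite. If the kernel is trivial, then $U$ is empty, \eqref{eq:sim} reads $T=N$, and the value is $0$.
\end{remark}

\begin{theorem}[Gurushankar, Venkatesh and Grover~\cite{gvg}]\label{thm:second}
Let $M,X,Y$ be as in Theorem~\ref{thm:main}, and let the columns of $W$ be an orthonormal basis of $\Ker(\Sigma_{YX})$. Then
\begin{align*}
    \widehat{\UI}^{(\calN)}(&M:X\backslash Y)\\
    &=-\half\log\det(I-W^\top\Sigma_{XM}\Sigma_{MX}W),
\end{align*}
and the maximum is attained by $W^\top X$.
\end{theorem}

\begin{proof}
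By definition, the left side equals $\UI^{(\calN)}(X:M\backslash Y)$. Apply Theorem~\ref{thm:main} to the triple $(X,M,Y)$.
\end{proof}

\section{Properties}

We now ask where Gaussianity is needed.

\subsection{Arbitrary Features}

The distribution of $X$ matters for the optimal value, but not for the choice of optimizer.

\begin{proposition}
Let $M,Y$ be jointly Gaussian with $\Sigma_M=I$, let $U$ be as in Theorem~\ref{thm:main}, and let $X$ be any random variable on the same probability space. Then $U$ maximizes $I(T;X)$ over all $T$ such that $T,M$ are jointly Gaussian, $T-M-(X,Y)$ and $T\indep Y$.
\end{proposition}

\begin{proof}
Before its last sentence, the proof of Theorem~\ref{thm:main} uses Gaussianity only for the pairs $(M,Y)$ and $(T,M)$. That part applies unchanged.
\end{proof}

\subsection{Counterexample to Gaussian Optimality}

Whether $\UI=\UI^{(\calN)}$ for all jointly Gaussian $M,X,Y$ is left open in~\cite{gvg}. The following example is built on the familiar random sign flip, which produces normal variables that are not jointly normal.

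\begin{proposition}\label{prop:counter}
There are jointly Gaussian $M,X,Y$, each with identity covariance, such that
\[
    \UI(M:X\backslash Y)>\UI^{(\calN)}(M:X\backslash Y).
\]
The same is true of $\widehat{\UI}$ and $\widehat{\UI}^{(\calN)}$.
\end{proposition}

\begin{proof}
Let $M=(M_1,M_2)^\top\sim\calN(0,I)$, and put
\[
    X=\tfrac12M_1+\tfrac{\sqrt3}{2}M_2,\qquad Y=M_2.
\]
Here $V=(1,0)^\top$, and Theorem~\ref{thm:main} gives
\[
    \UI^{(\calN)}(M:X\backslash Y)=\tfrac12\log\tfrac43<0.144.
\]

Now let $T=M_1\sgn(M_2)$. This is a function of $M$, so $T-M-(X,Y)$. Given $M_2$ it is standard normal, so $T\indep Y$. Moreover,
\[
    |X|\ge X\sgn(M_2)=\tfrac12T+\tfrac{\sqrt3}{2}|M_2|\ge\tfrac12T.
\]
If a distribution $Q$ is concentrated on a set $E$, then the relative entropy satisfies $D(Q\|P)\ge-\log P(E)$. Hence, for almost every $t>0$,
\[
    D(P_{X|T=t}\|P_X)\ge-\log\Pr(|X|\ge t/2)\ge\frac{t}{\sqrt{2\pi}},
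\]
where the last step is Lemma~\ref{lem:tail} in the Appendix. For $t\le0$ the relative entropy is nonnegative. Averaging over $T\sim\calN(0,1)$ gives
\[
    I(T;X)\ge\frac{\E[\max(T,0)]}{\sqrt{2\pi}}=\frac{1}{2\pi}>0.159.
\]
Interchanging $M$ and $X$ proves the second claim.
\end{proof}

\section{Discussion and conclusions}

Our proof shares two steps with that of~\cite{gvg}: the kernel condition $\Sigma_{MT}=VB$ and the formula~\eqref{eq:mi}. The original obtains the kernel condition from a separate lemma on Gaussian Markov chains. It whitens $T$ and applies~\eqref{eq:mi} to every competitor, and then needs four further steps:
\begin{enumerate}
    \item a Schur complement computation for the covariance of $(T,M,X,Y)$, which yields $B^\top B\preccurlyeq I$;
    \item the equivalence of this constraint with $BB^\top\preccurlyeq I$;
    \item the identity $\det(I-B^\top AB)=\det(I-ABB^\top)$, where $A=V^\top\Sigma_{MX}\Sigma_{XM}V$;
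    \item a superadditivity inequality for the determinant of $(I-A)+A(I-BB^\top)$, whose second summand need not be symmetric.
\end{enumerate}
Here the independence of the residual $N$ gives both the kernel condition and the chain $T-U-X$. One use of data processing then replaces all four steps, and nothing has to be known about the size of $B$ or the covariance of $N$. Only one mutual information is computed.

The argument also explains why the optimizer does not depend on $X$: by~\eqref{eq:sim}, every admissible variable can be generated from $U$. For the same reason, $U$ is optimal for any measure of dependence that obeys data processing. Proposition~\ref{prop:counter} shows that this domination can fail outside the jointly Gaussian class. We do not determine the unrestricted measures $\UI$ and $\widehat{\UI}$.

\appendix

\subsection{The Gaussian Mutual Information Formula}

We recall the standard derivation of~\eqref{eq:mi}. The Gaussian vector $R=U-\Sigma_{UX}X$ is uncorrelated with $X$, hence independent of it, and has covariance $K=I-\Sigma_{UX}\Sigma_{XU}$. If $K$ is nonsingular, then in terms of differential entropy,
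\begin{align*}
    I(U;X)&=h(U)-h(U\mid X)\\
    &=h(U)-h(R)=-\half\log\det K.
\end{align*}
If $Kc=0$ for a unit vector $c$, then $c^\top U=c^\top\Sigma_{UX}X$ almost surely. This event has probability zero under the product of the marginals, since $c^\top U$ is standard normal. Both sides of~\eqref{eq:mi} are then $+\infty$.

\subsection{A Lemma for the Counterexample}

\begin{lemma}\label{lem:tail}
If $G\sim\calN(0,1)$ and $s\ge0$, then
\[
    -\log\Pr(|G|\ge s)\ge s\sqrt{2/\pi}.
\]
\end{lemma}

\begin{proof}
This is a standard tail bound. Both sides vanish at $s=0$. With $\varphi$ the standard normal density, we have $\int_s^\infty x\varphi(x)\,dx=\varphi(s)$, so the derivative of the left side is
\begin{align*}
    \frac{2\varphi(s)}{\Pr(|G|\ge s)}
    &=\E\bigl[\,|G|\bigm| |G|\ge s\,\bigr]\\
    &\ge\E|G|=\sqrt{2/\pi}.
\end{align*}
Integrating from $0$ to $s$ gives the claim.
\end{proof}

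\end{document}
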